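\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GF}{\mathbf{GF}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\Sup}{\mathrm{Sup}}

\begin{document}
\title{Secure Multi-User Linearly-Separable Computing: One-Shot Linear Limits for Generic Real Requests and the All-Requests Capacity over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure multi-user linearly-separable computing, $N$ servers with common randomness deliver to each of $K$ users one linear function of $L$ messages, and no user may learn anything more. Jafarpisheh, Khalesi and Elia gave a criterion for securing a given scheme. Their work does not determine which costs are attainable, and it assumes $K\le\min(N,L)$.

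We first consider one-shot linear schemes and almost every real request matrix. For $2\le K\le L$ we determine the feasible computation--communication region exactly. For $K>L\ge2$ we determine the tradeoff between servers, computation and maximum per-user download to within one server and one download, and we show that the least number of servers is exactly $\lceil2\sqrt{(K-1)(L-1)}\rceil-L+2$. Over a fixed field $\GF(q)$ we find the capacity $L/N$ for serving all requests at communication cost $\delta$. It is $H_q(\delta)-\delta$ up to $\delta=\frac{q-1}{2q-1}$ and $\log_q(2-1/q)$ thereafter, and the converse covers nonlinear block codes. Finally, coding over exponentially long blocks serves every real request matrix with $O(L\lceil\log K/\log(2L)\rceil)$ servers. The results for $K>L$ assume non-colluding users.
\end{abstract}

\section{Introduction}
When several clients outsource computations on the same confidential data, each should receive its own result and nothing else. A dedicated server for every client achieves this, but repeats all the work for every client. Shared servers save work, but a client who reads several shared responses can usually combine them in more than one way. This paper asks how much sharing is compatible with information-theoretic secrecy.

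\subsection{Linearly Separable Computation}
The messages $\mb w=[W_1,\ldots,W_L]\tp$ are the outputs of $L$ expensive subfunctions, and user $k$ wants $\langle\mb f_k,\mb w\rangle$. The requests are the rows of $\mb F\in\mathbb F^{K\times L}$. Without secrecy, a linear scheme is a factorization $\mb F=\mb D\mb E$, in which the servers send $\mb E\mb w$ and the users apply the rows of $\mb D$~\cite{KE23}. The column weights of $\mb E$ measure computation, and the weight of $\mb D$ measures communication. A secure scheme sends $\mb E\mb w+\mb C\mb c$ instead, where the key $\mb c$ is known only to the servers.

\subsection{Related Works}
Khalesi and Elia~\cite{KE23} introduced the non-secure problem and related it to covering codes. Under per-server constraints, the real case was studied through tilings in~\cite{KE25} and through null-space designs in~\cite{NPME}. The converse in~\cite{NPME} counts degrees of freedom modulo diagonal rescaling, and we use the same device. These works do not consider secrecy, while~\cite{WSJC} considers it for a single user.

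Our starting point is the work of Jafarpisheh, Khalesi and Elia~\cite{JKE}. For $K\le\min(N,L)$, and under a non-degeneracy assumption, they show that a factorization can be secured exactly when deleting any one user's servers leaves $\mb D$ with rank $K-1$. In coding terms, the rows of $\mb D$ must be minimal codewords~\cite{AB}. They also define feasible cost pairs $(\gamma,\delta)$ and prove that $\delta\le1-(K-1)/N$. They do not determine the feasible region, and they do not treat $K>L$. The latter case is interesting because of secrecy: without it, $L$ servers suffice for any number of users.

Several of our tools have precedents. Writing a matrix as sparse plus low rank goes back to Valiant~\cite{Val}. With one key symbol, our many-user problem becomes the problem of drawing a graph with prescribed edge directions~\cite{Whi}. Square-root laws for linear schemes are known in conditional disclosure of secrets~\cite{GKW}, and large gains from long blocks are known both there and for branching programs~\cite{AARV,Pot}. Over finite fields we adapt the averaging argument of Frankl and F\"uredi~\cite{FF} for cancellative families, whose exponent $\log_2(3/2)$ was shown to be tight by Tolhuizen~\cite{Tol}. We also use the random-code count of minimal codewords~\cite{AB} and the translation argument for covering codes~\cite{Coh}.

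\subsection{Main Contributions}
\begin{itemize}
\item \textbf{The feasible region over $\R$:} For one-shot linear schemes, $2\le K\le L$, and almost every $\mb F$, we solve the feasibility problem of~\cite{JKE} exactly. The optimal scheme also resists every coalition of users.
\item \textbf{More users than servers:} For the same class of schemes, $K>L\ge2$, and almost every $\mb F$, we give bounds that differ by at most one server and one download per user. They yield the exact minimum number of servers, which is of order $\sqrt{KL}$.
\item \textbf{Capacity over $\GF(q)$:} When all requests must be served, secrecy lowers the capacity from $H_q(\delta)$ to $H_q(\delta)-\delta$ for $\delta\le\frac{q-1}{2q-1}$. Nonlinear block codes do no better.
\item \textbf{A gain from block coding:} Over $\R$, very long blocks break the square-root law. If $K$ is polynomial in $L$, then $O(L)$ servers suffice.
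\end{itemize}

Section~\ref{s:model} gives the model and Section~\ref{s:main} the results. Section~\ref{s:design} presents the schemes, and Section~\ref{s:concl} concludes. The converses and two lemmas are proved in the appendices.

\section{System Model}\label{s:model}
We use the model of~\cite{JKE} with $K,L\ge2$, but without requiring $K\le\min(N,L)$. The messages are i.i.d., either uniform on $\GF(q)$ or $\mathcal N(0,\sigma_w^2)$. The key symbols are i.i.d.\ and independent of the messages, either uniform or $\mathcal N(0,\sigma_c^2)$. Requests are nonzero, and both the requests and the scheme are public.

In a \emph{one-shot linear scheme}, server $n$ sends the $n$-th entry of
\[
\mb A=\mb E\mb w+\mb C\mb c .
\]
User $k$ reads the responses $\mb A_{S_k}$ of a set $S_k\subseteq[N]$. \emph{Correctness} means that $\mb A_{S_k}$ determines $\langle\mb f_k,\mb w\rangle$. \emph{Secrecy} means that the leakage
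\begin{equation}\label{e:leak}
I\big(\mb w;\mb A_{S_k}\,\big|\,\langle\mb f_k,\mb w\rangle\big)
\end{equation}
is zero over $\GF(q)$, or tends to zero as $\sigma_c^2\to\infty$ over $\R$. A user is \emph{served} if both conditions hold.

With $w_{\mathsf H}$ denoting Hamming weight, the costs are
\[
g=\max_l w_{\mathsf H}(\mb E(:,l)),\quad \Delta=\sum_k|S_k|,\quad s=\max_k|S_k| .
\]
The computation and communication costs of~\cite{JKE} are $\gamma=g/N$ and $\delta=\Delta/(KN)$.

\begin{Definition}
A collection of budgets for $N,g,\Delta$ or $s$ is \emph{feasible for $\mb F$} if some one-shot linear scheme serves all users without exceeding them. ``Almost every'' refers to Lebesgue measure on $\R^{K\times L}$.
\end{Definition}

In a \emph{block scheme}, every message and every response consists of $T$ symbols, and user $k$ wants $\sum_l f_{kl}W_l$. Over $\GF(q)$ we allow the responses of a block scheme to be arbitrary functions of the messages and of arbitrary common randomness.

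\begin{Example}\label{x:small}
Let $L=2$, and let four servers send
\[
C_1,\quad W_1+C_1,\quad W_2+C_1,\quad 2W_1+3W_2+C_1 .
\]
A user who reads two responses learns only their difference. Hence five users can be served with $W_1$, $W_2$, $W_1-W_2$, $2W_1+3W_2$ and $W_1+3W_2$. Almost any five real requests can be treated in this way: draw a triangle with three prescribed edge directions, and obtain a fourth point by intersecting two lines. By Corollary~\ref{c:servers} below, six generic requests need a fifth server.
\end{Example}

\section{Main Results}\label{s:main}
Regard response $n$ as a vector $\mb p_n$ in the space $V$ of linear forms in $(\mb w,\mb c)$. Let $U\subseteq V$ be the forms in $\mb w$ alone, and put
\[
\Lambda(S)=U\cap\Span\{\mb p_n:n\in S\}.
\]
Conversely, any $N$ vectors in a space $V\supseteq U$ define a scheme, once a basis of a complement of $U$ is chosen as the keys. The following standard criterion needs no non-degeneracy assumption.

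\begin{Lemma}\label{l:crit}
In a linear scheme, $\mb A_S$ determines the values of the forms in $\Lambda(S)$ and, given these values, leaks nothing in the sense of~\eqref{e:leak}. In a one-shot linear scheme, user $k$ is served if and only if $\Lambda(S_k)=\Span(\mb f_k)$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{a:crit}.
\end{IEEEproof}

We begin with the parameter range of~\cite{JKE}. Budgets $g>K$ can be ignored there, since $g=K$ already permits $N=\Delta=K$.

\begin{Theorem}\label{t:region}
Let $\mathbb F=\R$, $2\le K\le L$ and $1\le g\le K$, and put $r=\lceil L(K-g)/(K-1)\rceil$. If
\begin{equation}\label{e:region}
N\ge K+r\quad\text{and}\quad \Delta\ge L(K-g)+K+r,
\end{equation}
then $(N,g,\Delta)$ is feasible for almost every $\mb F$, by a scheme in which every coalition learns only its members' requested values. If~\eqref{e:region} fails, then $(N,g,\Delta)$ is infeasible for almost every $\mb F$.
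\end{Theorem}
\begin{IEEEproof}
The scheme is in Sections~\ref{s:general} and~\ref{s:ach}, and the converse is in Appendix~\ref{a:conv}.
\end{IEEEproof}

\begin{Remark}
Appendix~\ref{a:conv} also shows that, for almost every $\mb F$, a non-secure factorization needs $N\ge\max(K,r)$ and $\Delta\ge L(K-g)+\max(K,r)$. Thus for $K\le L$, secrecy costs at most one server and one link per user. These servers can be decisive. For $N=K=L$, the factorization $\mb F=\mb F\mb I$ has $g=1$, whereas secrecy forces $g=K$.
\end{Remark}

For general $K$, the rank of the decoding matrix becomes a design parameter. For integers $M$ with $\min(K,L)\le M\le K$, define
\[
\alpha_M=\frac{(K-M)(L-1)}{M-1},\qquad \beta_M=\frac{L\,(M-g)^+}{M-1}.
\]

\begin{Theorem}\label{t:general}
Let $\mathbb F=\R$, $K,L\ge2$ and $g\ge1$.
\begin{enumerate}
\item[(a)] If $(N,g,s)$ is feasible for a set of matrices $\mb F$ of positive measure, then for some $M$ in the above range,
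\[
N\ge M+\lceil\alpha_M+\beta_M\rceil,\quad s\ge1+\lceil\alpha_M+\beta_M\rceil .
\]
\item[(b)] For every $M$ in that range, with $r=\lceil\alpha_M\rceil+\lceil\beta_M\rceil$, the budgets $(N,g,s)=(M+r,g,1+r)$ are feasible for almost every $\mb F$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Part (a) is proved in Appendix~\ref{a:conv}, and part (b) in Sections~\ref{s:general} and~\ref{s:ach}.
\end{IEEEproof}

The two parts differ by at most one in $N$ and in $s$. They coincide when $K\le L$, when $g\ge K$, and when $g=1$.

\begin{Corollary}\label{c:servers}
Let $K\ge L\ge2$. For almost every real $\mb F$, the least number of servers in a secure one-shot linear scheme is
\[
\Big\lceil2\sqrt{(K-1)(L-1)}\Big\rceil-L+2 .
\]
If each message may be computed only once, exactly $L$ more servers are needed.
\end{Corollary}
\begin{IEEEproof}
We have $\beta_M=0$ for $g\ge K$ and $\beta_M=L$ for $g=1$. Put $x=M-1$, $y=(K-1)(L-1)$ and $z=\lceil2\sqrt y\rceil$. Then
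\[
M+\lceil\alpha_M\rceil=x+\lceil y/x\rceil-L+2\ge z-L+2 .
\]
Equality holds at $x=\lfloor z/2\rfloor\in[L-1,K-1]$, because there $x(z-x)=\lfloor z^2/4\rfloor\ge y$.
\end{IEEEproof}

Over a finite field there are finitely many requests, and one can ask to serve all of them. Let $H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$, and define
\[
\Phi_q(\delta)=\max_{0\le x\le\delta}\big(H_q(x)-x\big).
\]
This function is concave and nondecreasing. It equals $H_q(\delta)-\delta$ for $\delta\le\frac{q-1}{2q-1}$, and $\log_q(2-1/q)$ for larger $\delta$.

\begin{Theorem}\label{t:finite}
Fix $q$ and $\delta\in(0,1]$, and let $\mathbb F=\GF(q)$.
\begin{enumerate}
\item[(a)] Every block scheme, linear or not, that serves $K$ pairwise linearly independent requests at communication cost at most $\delta$ satisfies
\[
\log_qK\le N\Phi_q(\delta)+2\log_q(N+1)+1 .
\]
\item[(b)] There is a constant $\kappa=\kappa(q,\delta)$ with the following property. If $L\le N\Phi_q(\delta)-\kappa\log N$, then a single one-shot linear encoding $(\mb E,\mb C)$ with $g\le\kappa\log N$ serves every request, each from at most $\delta N$ servers.
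\item[(c)] If $N\to\infty$, $K/N\to\infty$, and $L/N$ has a finite limit larger than $\Phi_q(\delta)$, then the fraction of matrices $\mb F$ that have a secure one-shot linear scheme of communication cost at most $\delta$ tends to zero.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Part (b) is proved in Section~\ref{s:finite}, and parts (a) and (c) in Appendix~\ref{a:finite}.
\end{IEEEproof}

\begin{Remark}
Take $K=(q^L-1)/(q-1)$ in (a). Together with (b), this shows that the largest asymptotic ratio $L/N$ at which all requests can be served is $\Phi_q(\delta)$, for every fixed $\gamma>0$. Without secrecy, covering codes give $H_q(\delta)$ for $\delta\le1-1/q$~\cite{Coh}. For example, serving all parities of $L$ bits securely takes $L/\log_2(3/2)+O(\log L)\approx1.71L$ servers.
\end{Remark}

Block coding therefore does not raise the all-requests capacity over a fixed finite field. Over the reals it can give a large gain.

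\begin{Theorem}\label{t:block}
Every $\mb F\in\R^{K\times L}$ is served by a linear block scheme with block length $T=2^{O(KL)}$ and
\[
N\le28L\,\big\lceil\log K/\log(2L)\big\rceil .
\]
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{s:block}.
\end{IEEEproof}

If $\mb F$ has rank $L$ and pairwise independent rows, a linear block scheme needs $N\ge L$. It also needs $N\ge\log_2K$, since the sets $S_k$ must be distinct. For such $\mb F$, Theorem~\ref{t:block} is order-optimal when $K$ is polynomial in $L$ or when $L$ is bounded.

\section{Achievable Design}\label{s:design}
\subsection{Example Scheme}
The square root in Corollary~\ref{c:servers} already appears in a simple scheme that works for every $\mb F$, over $\R$ and over $\GF(q)$.

\begin{Example}
Index $K=BJ$ users by $(a,j)\in[B]\times[J]$. Write $\mb w=\mb x_1+\cdots+\mb x_B$, where $\mb x_1,\ldots,\mb x_{B-1}$ are key vectors. Let $BL$ servers send the entries of these shares, and let $J$ further servers send
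\[
\sum_{a=1}^B\langle\mb f_{a,j},\mb x_a\rangle,\qquad j\in[J].
\]
User $(a,j)$ reads the $j$-th sum and every share except $\mb x_a$. It obtains $\langle\mb f_{a,j},\mb x_a\rangle$, and hence its request. The entries of any $B-1$ shares are linearly independent modulo $U$, so it learns nothing else.

For $K=10^6$ and $L=100$, the choice $B=100$ uses $20000$ servers. The generic real optimum is $19802$.
\end{Example}

\subsection{General Scheme}\label{s:general}
To meet the converse, a scheme can waste almost none of its degrees of freedom. The next lemma achieves this by passing the unused freedom of each vector on to the next one. It solves only linear equations, so its solutions are real.

For $R\subseteq[n]$, let $V_R$ be the span of the unit vectors of $\R^n$ indexed by $R$. Write $[\mb p]$ for the line through $\mb p$, viewed as a point of projective space.

\begin{Lemma}\label{l:chain}
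Let $2\le t<n$, and let $U\subseteq\R^n$ be a subspace with $U+V_R=\R^n$ whenever $|R|=t-1$. Let $m\ge1$, $1\le b\le n$ and $J\ge0$ be integers with
\begin{equation}\label{e:chain}
J(n-t)\le(m-1)(n-1)+b-1 .
\end{equation}
Let $\mb y_1,\ldots,\mb y_J$ be independent random vectors with densities on $U$. Then there are random vectors $\mb p_1,\ldots,\mb p_m\in\R^n$ such that, almost surely, $w_{\mathsf H}(\mb p_1)\le b$ and each $\mb y_i$ is a combination of at most $t$ vectors taken from the $\mb p_j$ and the unit vectors. If $b=n$, the lines $[\mb p_1],\ldots,[\mb p_m]$ have a joint density.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{a:chain}.
\end{IEEEproof}

We apply the lemma twice: to rows in order to save servers, and then to columns in order to save computation. Fix $M$, and put $r_1=\lceil\alpha_M\rceil$ and $r_2=\lceil\beta_M\rceil$. Let $\mb F$ have i.i.d.\ standard Gaussian entries. It suffices to succeed almost surely.

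If $M=K$, then $r_1=0$. In this case set $\mb G=\mb F$, let user $k$ read the $k$-th entry of $\mb G\mb w$, and go to Step~4 with $\mb C'=\mb 0$. Otherwise $L\le M<K$, and $1\le r_1\le K-L$.

\textbf{Step 1:} Put $n=L+r_1\le K$. With indices taken modulo $n$, define linear functionals on $\R^L$ by
\[
h_i(\mb f)=\det[\mb f,\mb f_{i+1},\ldots,\mb f_{i+L-1}],\qquad i\in[n].
\]
Identify each $\mb f$ with $(h_1(\mb f),\ldots,h_n(\mb f))\in V=\R^n$, and let $U$ be the image. The first $n$ servers are the unit vectors of $V$. For $k\le n$, the image of $\mb f_k$ vanishes in the $L-1$ coordinates preceding $k$. User $k$ reads the other $r_1+1$ servers.

\textbf{Step 2:} If $M=L$, then $n=K$ and no user remains. Otherwise, condition on $\mb f_1,\ldots,\mb f_n$ and apply Lemma~\ref{l:chain} to the remaining $J=K-n$ requests, with $t=r_1+1$, $m=M-L$ and $b=n$. Add $\mb p_1,\ldots,\mb p_m$ as servers. Each remaining user reads the at most $r_1+1$ servers that the lemma provides.

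\textbf{Step 3:} Take the first $r_1$ unit vectors as the keys $\mb c$. Then $r_1$ servers send $\mb c$, and the other $M$ servers send $\mb G\mb w+\mb C'\mb c$ for some $\mb G\in\R^{M\times L}$ and some $\mb C'$.

\textbf{Step 4:} If $g\ge M$, stop. Otherwise find a decomposition
\begin{equation}\label{e:decomp}
\mb G=\mb X+\mb P\mb Y,\qquad \mb P\in\R^{M\times r_2},
\end{equation}
in which $w_{\mathsf H}(\mb X(:,l))+w_{\mathsf H}(\mb Y(:,l))\le g$ for all $l$, and $w_{\mathsf H}(\mb P)\le L(M-g)+r_2$.

\textbf{Step 5:} With $r_2$ fresh keys $\mb u$, add $r_2$ servers that send $\mb Y\mb w+\mb u$. Replace the $M$ responses $\mb G\mb w+\mb C'\mb c$ by
\[
\mb X\mb w-\mb P\mb u+\mb C'\mb c .
\]
A user who reads the $i$-th of these also reads the new servers in the support of row $i$ of $\mb P$.

\subsection{Achievability Proof of Theorems~\ref{t:region} and~\ref{t:general}}\label{s:ach}
\subsubsection{Steps 1 and 2 can be carried out}
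We first show that $[h_1],\ldots,[h_n]$ have a joint density. Take any functionals $h_1',\ldots,h_n'$ of which every $L$ are independent. Let $\mb f_k$ span the common kernel of $h'_{k-L+1},\ldots,h'_{k-1}$, so that $h'_k(\mb f_k)\ne0$. The matrix $(h'_j(\mb f_k))_{i<j,k<i+L}$ is then triangular with nonzero diagonal. Hence $\mb f_{i+1},\ldots,\mb f_{i+L-1}$ form a basis of $\ker h'_i$, and these requests give $[h_i]=[h_i']$.

So the image of the rational map $(\mb f_k)_{k\le n}\mapsto([h_i])_{i\le n}$ has interior points. By Sard's theorem its differential is onto somewhere, and therefore onto outside a proper algebraic set. Such a map carries densities to densities.

In particular, every $L$ of the $h_i$ are almost surely independent. Thus the identification in Step~1 is injective, and $U\oplus V_R=V$ whenever $|R|=r_1$. Condition~\eqref{e:chain} reads
\[
(K-L-r_1)(L-1)\le(M-L)(L+r_1-1),
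\]
which is equivalent to $r_1\ge\alpha_M$. Hence Lemma~\ref{l:chain} applies.

\subsubsection{Step 4 can be carried out}
We claim that almost every $M\times L$ matrix has a decomposition~\eqref{e:decomp}. If $g=1$, then $r_2=L$, and we take $\mb X=\mb0$, $\mb P=\mb G$ and $\mb Y=\mb I$. If $2\le g<M$, apply Lemma~\ref{l:chain} to the $L$ columns of the matrix, with $U=\R^M$, $t=g$, $m=r_2$ and
\[
b=L(M-g)-(r_2-1)(M-1)+1\in[2,M].
\]
Use the resulting vectors as the columns of $\mb P$. Their total weight is at most $b+(r_2-1)M=L(M-g)+r_2$. This proves the claim, and it settles the case $\mb G=\mb F$.

The existence of~\eqref{e:decomp} is unaffected by rescaling rows. For the matrix $\mb G$ of Step~3, it therefore suffices that the lines through its rows have a joint density. These rows are the projections of the servers to $U$ along $V_{[r_1]}$. The first $L$ rows form the basis dual to $h_{r_1+1},\ldots,h_n$, so their lines have a joint density. Given $\mb f_1,\ldots,\mb f_n$, the other rows are images of the $\mb p_j$ under a fixed linear surjection. By Lemma~\ref{l:chain}, their lines have a conditional joint density, as required.

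\subsubsection{Verifying correctness and secrecy}
Consider the scheme after Step~2. The space $V/U$ has dimension $r_1$, any $r_1$ unit vectors are independent in it, and the $[\mb p_j]$ have a joint density given $U$. So almost surely any $r_1$ servers are independent modulo $U$. Since $|S_k|\le r_1+1$, this gives $\dim\Lambda(S_k)\le1$. By construction $\mb f_k\in\Lambda(S_k)$, so user $k$ is served by Lemma~\ref{l:crit}.

After Step~5, a user recovers its former responses by adding the relevant entries of $\mb P(\mb Y\mb w+\mb u)$. Suppose it is even given all the new servers. Its view is then linearly equivalent to its former view together with $\mb Y\mb w+\mb u$. Each of these added forms contains its own fresh key, so $\Lambda$ is unchanged. The same argument applies to coalitions. When $M=K$, a coalition's former view consists of its members' requested values, so it learns only those.

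\subsubsection{Verifying the costs}
There are $M+r_1+r_2$ servers. Each message is computed at most $g$ times, and each user reads at most $1+r_1+r_2$ responses. This proves Theorem~\ref{t:general}(b). For $M=K$ we also have $\Delta=K+w_{\mathsf H}(\mb P)\le L(K-g)+K+r_2$, which proves achievability in Theorem~\ref{t:region}.

\subsection{Achievability Proof of Theorem~\ref{t:finite}}\label{s:finite}
We may assume that $\delta\le\frac{q-1}{2q-1}$ and, by enlarging $\kappa$, that $N$ is large. Put
\[
J=\lceil\log_2(6N\ln q)\rceil,\quad n=N-2J,\quad t=\lfloor\delta N\rfloor-J .
\]
Fix $\eta\in(0,\delta/2)$ with $H_q(\eta)<\delta/2$.

\textbf{Step 1 (Keys):} Draw $\mb C\in\GF(q)^{n\times t}$ uniformly. Let $\mathcal Z$ be the set of vectors $\mb d$ of weight $t$ such that $\mb d\tp\mb C=\mb0$ and $\mb C(\Sup(\mb d),:)$ has rank $t-1$. Any $t-1$ given rows are independent with probability at least $1/2$. So each $\mb d$ of weight $t$ lies in $\mathcal Z$ with probability at least $q^{-t}/2$.

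Call $\mb C$ \emph{bad} if $\mb x\tp\mb C=\mb0$ for some $\mb x\neq\mb0$ of weight at most $\eta N$. Such an $\mb x$ is not a multiple of $\mb d$, so
\[
\Pr[\mb d\tp\mb C=\mb0,\ \mb C\text{ bad}]\le q^{NH_q(\eta)-2t}\le q^{-t}/4 .
\]
Hence some $\mb C$ that is not bad has $|\mathcal Z|\ge\frac14\binom nt(1-1/q)^t$. Fix it. By averaging, there is a vector $\mb h$ for which $\mathcal Z'=\{\mb d\in\mathcal Z:\mb d\tp\mb h=1\}$ has at least $|\mathcal Z|/q$ elements. For large enough $\kappa$,
\[
|\mathcal Z'|\ge q^{N\Phi_q(\delta)-O(\log N)}\ge q^L .
\]

\textbf{Step 2 (Messages):} Draw the entries of $\mb E\in\GF(q)^{n\times L}$ independently. Each is uniform with probability $\xi=2\ln N/(\eta N)$, and zero otherwise. Distinct $\mb d,\mb d'\in\mathcal Z'$ differ in more than $\eta N$ places, so
\[
\Pr[\mb E\tp\mb d=\mb E\tp\mb d']\le(q^{-1}+N^{-2})^L\le2q^{-L}.
\]
The expected number of ordered pairs with $\mb E\tp\mb d=\mb E\tp\mb d'$, including those with $\mb d=\mb d'$, is thus at most $3|\mathcal Z'|^2q^{-L}$. By the Markov and Cauchy--Schwarz inequalities, the set $\mathcal G=\{\mb E\tp\mb d:\mb d\in\mathcal Z'\}$ has at least $q^L/6$ elements with probability at least $1/2$. By the Chernoff bound, all columns of $\mb E$ have weight at most $6\xi N=O(\log N)$ with probability $1-o(1)$. Fix an $\mb E$ with both properties.

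\textbf{Step 3 (Covering all requests):} If a set misses a fraction $\epsilon$ of $\GF(q)^L$, its union with a random translate of itself misses a fraction $\epsilon^2$ on average. Since $(5/6)^{2^J}<q^{-L}$, there are $\mb v_1,\ldots,\mb v_J$ such that every request has the form
\[
\mb f=\mb E\tp\mb d+\sum_{i=1}^Jb_i\mb v_i,\qquad \mb d\in\mathcal Z',\ b_i\in\{0,1\}.
\]

\textbf{Step 4 (Responses):} With fresh keys $u_1,\ldots,u_J$, let $n$ servers send
\[
\mb E\mb w+\mb C\mb c-\mb h\,(u_1+\cdots+u_J).
\]
For $i\in[J]$ and $b\in\{0,1\}$, let server $(i,b)$ send $u_i+b\langle\mb v_i,\mb w\rangle$. The user with request $\mb f$ reads $\Sup(\mb d)$ and the servers $(i,b_i)$, which makes $t+J\le\delta N$ responses.

A combination of these responses that cancels $\mb c$ must have coefficients $\lambda\mb d$ on the first group, for some $\lambda$. To cancel $u_i$, it must have coefficient $\lambda$ on server $(i,b_i)$. Thus $\Lambda=\Span(\mb f)$, and the user is served. Each message is computed at most $6\xi N+J$ times. This proves part (b).

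\subsection{Proof of Theorem~\ref{t:block}}\label{s:block}
Let $b$ be the power of two in $[2L,4L)$, and put $\nu=\lceil\log K/\log b\rceil$. Index the users by elements of $\Gamma=\Gamma_1\times\cdots\times\Gamma_\nu$, where each $\Gamma_i$ is an elementary abelian group of order $b$. Pad $\mb F$ with zero rows for the unused indices.

\textbf{Step 1 (Requests as operators):} View each message as a vector in
\[
\mathcal H=\big(\textstyle\bigwedge\R^\Gamma\big)\otimes\R^\Gamma ,
\]
where $\bigwedge$ denotes the exterior algebra. Thus $T=|\Gamma|2^{|\Gamma|}$, with $|\Gamma|<4KL$. On the first factor, let $\varepsilon_l$ be exterior multiplication by column $l$ of $\mb F$, and let $\iota_k$ be contraction with coordinate $k$. Let $\rho(k)$ be translation by $k$, acting on both factors. Then
\begin{equation}\label{e:cliff}
\iota_k\varepsilon_l+\varepsilon_l\iota_k=f_{kl}\,\mb I,\qquad \iota_k=\rho(k)\,\iota_0\,\rho(k).
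\end{equation}

\textbf{Step 2 (Operators as signs):} Call a matrix $\mathrm{diag}(\pm\mb I_T,\ldots,\pm\mb I_T)$ with $b$ blocks a \emph{switch}. Because of the second factor of $\mathcal H$, the trace of $\rho(k)$ is zero for $k\ne0$. So each of the $b$ characters of $\Gamma_i$ occurs exactly $T$ times in $\mathcal H^b$. In a basis that depends only on $i$, every element of $\Gamma_i$ therefore acts on $\mathcal H^b$ as a switch.

Start from the $2L$ blocks $\varepsilon_lW_l$ and $W_l$, padded with zeros to $b$ blocks. Apply $\rho(k)\iota_0\rho(k)$ to every block, apply $\varepsilon_l$ to the block $\iota_kW_l$, and add all the blocks. By~\eqref{e:cliff}, the result is user $k$'s request. Factoring each $\rho(k)$ over $\Gamma_1,\ldots,\Gamma_\nu$ gives
\[
\sum_lf_{kl}W_l=\mb B_{2\nu}\mb Z_{2\nu}\cdots\mb B_1\mb Z_1\mb B_0\mb w ,
\]
where the $\mb Z_i$ are switches and the $\mb B_i$ do not depend on $k$.

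\textbf{Step 3 (Masking):} We mask all intermediate values, as in randomized encodings~\cite{IK}. Put $\mb x_0=\mb B_0\mb w$ and $\mb x_i=\mb B_i\mb Z_i\mb x_{i-1}$. Take key vectors $\mb u_{i-1},\mb v_i\in\R^{bT}$ for $i\in[2\nu]$, and set $\mb u_{2\nu}=\mb0$. Assign one server to each block of $\mb x_0+\mb u_0$, and one to each block of
\[
\mb v_i-\mb u_{i-1},\quad\mb v_i+\mb u_{i-1},\quad\mb u_i-\mb B_i\mb v_i,\qquad i\in[2\nu].
\]
This takes at most $b(1+6\nu)\le28L\nu$ servers.

User $k$ reads $\mb x_0+\mb u_0$, all $\mb v_i-\mb Z_i\mb u_{i-1}$, and all $\mb u_i-\mb B_i\mb v_i$. An invertible triangular transformation turns this view into the vectors $\mb x_i+\mb u_i$ and $\mb Z_i\mb x_{i-1}+\mb v_i$. Each of them has its own key, except for the request $\mb x_{2\nu}$. The first statement of Lemma~\ref{l:crit}, applied to the $LT$ message symbols, completes the proof.

\section{Conclusions}\label{s:concl}
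For generic real requests and one-shot linear schemes, we determined the secure cost region exactly for $K\le L$, and the minimum number of servers for $K>L$. Over a fixed finite field, we determined the capacity for serving all requests.

Several questions remain open. Theorem~\ref{t:general} leaves a gap of at most one server and one download when $K>L$ and $1<g<K$. Our real schemes assume exact arithmetic, and we have not bounded the key variance needed for a given leakage uniformly in $\mb F$. The schemes with fewer servers than users make no guarantee against collusion. Finally, we do not know whether the gain in Theorem~\ref{t:block} is possible with polynomial block length.

\appendices
\section{Proof of Lemma~\ref{l:crit}}\label{a:crit}
Let $\mb E_S$ and $\mb C_S$ consist of the rows indexed by $S$. The forms in $\Lambda(S)$ are linear combinations of $\mb A_S$, so their values are determined.

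Let $\Lambda^\perp$ be the space of message vectors on which these forms vanish. For $\mb w''\in\Lambda^\perp$, every left null vector of $\mb C_S$ annihilates $\mb E_S\mb w''$. Hence there is a matrix $\mb Q$ with $\mb E_S\mb w''=\mb C_S\mb Q\mb w''$ on $\Lambda^\perp$.

Write $\mb w=\mb w'+\mb w''$, with $\mb w''\in\Lambda^\perp$ and $\mb w'$ in a fixed complement, chosen orthogonal in the real case. The two parts are independent, and $\mb w'$ is equivalent to the values of the forms in $\Lambda(S)$. Moreover,
\[
\mb A_S=\mb E_S\mb w'+\mb C_S(\mb c+\mb Q\mb w'').
\]
The leakage is therefore at most $I(\mb w'';\mb c+\mb Q\mb w'')$. This is zero over $\GF(q)$, and at most $\|\mb Q\|_F^2\,\sigma_w^2/(2\sigma_c^2)$ nats over $\R$. This proves the first statement, and the ``if'' part of the second.

If $\mb f_k\notin\Lambda(S_k)$, then $\langle\mb f_k,\mb w\rangle$ is not identically zero on the kernel of $[\mb E_{S_k},\mb C_{S_k}]$, so correctness fails. If $\Lambda(S_k)$ contains a form outside $\Span(\mb f_k)$, the leakage is at least one symbol over $\GF(q)$, and infinite over $\R$.

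\section{Converse Proof of Theorems~\ref{t:region} and~\ref{t:general}}\label{a:conv}
\textbf{Step 1 (Reduction):} We may assume that $\mb F$ has full rank. Given a secure scheme, shrink each $S_k$ to a minimal set whose span contains $\mb f_k$. The forms $\mb p_n$ with $n\in S_k$ are then independent, and $\mb f_k=\sum_nd_{kn}\mb p_n$ with $\Sup(\mb d_k)=S_k$. Delete the servers that nobody reads, and let $N'\le N$ servers remain. Then $\mb F=\mb D\mb E$, and $\mb D$ has no zero column.

Let $\mathcal D$ be the row space of $\mb D$. Its dimension $M_0$ lies between $\min(K,L)$ and $K$. If $\mb a\in\mathcal D$ is supported on $S_k$, then $\sum_na_n\mb p_n\in\Lambda(S_k)=\Span(\mb f_k)$. By independence, $\mb a$ is a multiple of $\mb d_k$. Thus, in $\R^{N'}$,
\begin{equation}\label{e:min}
\mathcal D\cap V_{S_k}=\Span(\mb d_k)\quad\text{for all }k .
\end{equation}
For $M_0=K$ this is the rank condition of~\cite{JKE}. It implies
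\begin{equation}\label{e:size}
|S_k|\le N'-M_0+1 .
\end{equation}

From here on we use only $\mb F=\mb D\mb E$ and~\eqref{e:min}. We may therefore replace each column of $\mb E$ by one that uses an independent subset of the same columns of $\mb D$. Its weight is then at most $\min(g,M_0)$.

\textbf{Step 2 (Counting dimensions):} We use two standard facts~\cite{BCR}. A semialgebraic subset of $\R^d$ of positive measure has dimension $d$. If all nonempty fibers of a semialgebraic map have dimension at least $e$, then the dimension of its image is at most that of its domain minus $e$.

Classify the pairs $(\mb D,\mb E)$ satisfying~\eqref{e:min} by $N'$, $M_0$ and the two supports. There are finitely many classes, and each is semialgebraic. If a set of matrices $\mb F$ of positive measure is feasible, then for some class $\mathcal X$ arising in Step~1 the products $\mb D\mb E$ fill a set of dimension $KL$.

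Invertible diagonal matrices act on $\mathcal X$ by $(\mb D,\mb E)\mapsto(\mb D\boldsymbol\Theta,\boldsymbol\Theta^{-1}\mb E)$. This action preserves the product. It is free, because $\mb D$ has no zero column. Hence
\begin{equation}\label{e:dim}
KL\le\dim\mathcal X-N' .
\end{equation}

\textbf{Step 3 (Theorem~\ref{t:region}):} Here $M_0=K$. Put $r'=N'-K$ and $\Delta'=w_{\mathsf H}(\mb D)\le\Delta$. Since $\dim\mathcal X\le\Delta'+Lg$, inequalities~\eqref{e:dim} and~\eqref{e:size} give
\[
L(K-g)+K+r'\le\Delta'\le K(r'+1).
\]
Comparing the outer terms gives $r'\ge r$, and~\eqref{e:region} follows.

For non-secure factorizations, the same count without~\eqref{e:min} gives $L(K-g)+N'\le\Delta'\le KN'$. Hence $N'\ge r$, and $N'\ge K$ holds by rank. These are the bounds quoted after Theorem~\ref{t:region}.

\textbf{Step 4 (Theorem~\ref{t:general}):} Put $r'=\min(s-1,N'-M_0)$, so that $|S_k|\le r'+1$ for all $k$. We enlarge $\mathcal D$ to dimension $N'-r'$ while keeping~\eqref{e:min}. As long as $\dim\mathcal D<N'-r'$, each space $\mathcal D+V_{S_k}$ has dimension at most $\dim\mathcal D+r'<N'$. Some vector lies outside all $K$ of these spaces, and adjoining it preserves~\eqref{e:min}.

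By~\eqref{e:min}, the matrix $\mb D$ is determined by the enlarged space and $K$ scalars. That space ranges over a Grassmannian of dimension $r'(N'-r')$. The matrix $\mb D$ is also determined by its at most $K(r'+1)$ nonzero entries. With $M=\min(K,N'-r')\ge M_0$, we conclude that
\[
\dim\mathcal X\le K+r'M+L\min(g,M).
\]
Substituting this and $N'\ge M+r'$ into~\eqref{e:dim} gives
\[
r'(M-1)\ge(K-M)(L-1)+L(M-g)^+ .
\]
So $r'\ge\lceil\alpha_M+\beta_M\rceil$. Since $N\ge M+r'$ and $s\ge1+r'$, part (a) follows.

\section{Proof of Lemma~\ref{l:chain}}\label{a:chain}
We process the targets in order. After $i$ targets we hold an index $j\le m$, a real vector space $\Sigma$, and linear maps $\mb p_1,\ldots,\mb p_j:\Sigma\to\R^n$, all determined by $\mb y_1,\ldots,\mb y_i$. Given these targets, let $x$ be a nondegenerate Gaussian point of $\Sigma$. Its covariance is irrelevant, since all such laws have the same null sets. We maintain three properties.
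\begin{enumerate}
\item[(i)] Almost surely, $\Pi=\mb p_j(\Sigma)$ has dimension
\[
b+(j-1)(n-1)-i(n-t)\ge1 .
\]
\item[(ii)] Almost surely, each of $\mb y_1,\ldots,\mb y_i$ is a combination of at most $t$ vectors taken from $\mb p_1(x),\ldots,\mb p_j(x)$ and the unit vectors.
\item[(iii)] If $b=n$, then $[\mb p_1(x)],\ldots,[\mb p_j(x)]$ have a joint density, over the randomness of both $x$ and the targets.
\end{enumerate}
Initially $i=0$, $j=1$, $\Sigma=V_{[b]}$, and $\mb p_1$ is the inclusion. For $i<J$, let $\mb y=\mb y_{i+1}$. Each set $R$ below is the lexicographically first valid choice, so it does not depend on $\mb y$.

\textbf{Case 1 ($\dim\Pi>n-t$):} We constrain the current vector. Choose $R$ with $|R|=t-1$ and $\Pi+V_R=\R^n$. Then $\mb p_j$ induces a surjection $\varphi:\Sigma\to\R^n/V_R$. The image $\bar{\mb y}$ of $\mb y$ has a density on this quotient, because $U+V_R=\R^n$. Restrict all the maps to
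\[
\Sigma'=\varphi^{-1}(\Span(\bar{\mb y})).
\]
The quotient has dimension $n-t+1$, so $\dim\Pi$ drops by $n-t$. This preserves (i).

Identify $\Sigma$ with $\ker\varphi\oplus(\R^n/V_R)$. A Gaussian point of $\Sigma'$ is $x'=(z,\lambda\bar{\mb y})$, where $z$ and $\lambda$ are Gaussian and independent of $\mb y$. Almost surely $\lambda\ne0$, so $\mb y\in\Span(\mb p_j(x'))+V_R$, which uses $t$ vectors.

Given only $\mb y_1,\ldots,\mb y_i$, the point $x'$ has a density on the whole of $\Sigma$. The law of $(\mb y_1,\ldots,\mb y_i,x')$ is therefore absolutely continuous with respect to that of $(\mb y_1,\ldots,\mb y_i,x)$. So (iii) carries over, and so does (ii) for the earlier targets.

\textbf{Case 2 ($\dim\Pi\le n-t$):} We start a new vector. Here $j<m$, since for $j=m$ property (i) and~\eqref{e:chain} would give $\dim\Pi\ge1+(J-i)(n-t)>n-t$.

Choose $R$ with $|R|=t-2$ and $\Pi\cap V_R=\{\mb0\}$. Then $\dim(\Pi+V_R)\le n-2$, whereas $\dim(U+V_R)\ge n-1$. So $U\not\subseteq\Pi+V_R$, and almost surely $\mb y\notin\Pi+V_R$. Put $\Sigma'=\Sigma\times V_R\times\R$. Let the old maps act on the first factor, and define
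\[
\mb p_{j+1}(x,\mb v,\lambda)=\mb p_j(x)+\mb v+\lambda\mb y .
\]
Its image has dimension $\dim\Pi+t-1$, which preserves (i). For $\lambda\ne0$, the target $\mb y$ is a combination of $\mb p_j$, $\mb p_{j+1}$ and $t-2$ unit vectors, which preserves (ii).

For (iii), condition on $\mb y_1,\ldots,\mb y_i$ and $x$. Then $\mb p_{j+1}$ has a density on the affine space $\mb p_j(x)+U+V_R$, which is either $\R^n$ or a hyperplane. In the latter case the hyperplane almost surely misses the origin, because $[\mb p_j(x)]$ has a density and there are only finitely many sets $R$. In both cases $[\mb p_{j+1}]$ has a conditional density.

After the last target, evaluate the maps at a Gaussian point of $\Sigma$, and take any remaining vectors to be independent Gaussians. The map $\mb p_1$ has values in $V_{[b]}$ throughout, so $w_{\mathsf H}(\mb p_1)\le b$.

\section{Converse Proof of Theorem~\ref{t:finite}}\label{a:finite}
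Fix the encoders of a block scheme, and measure information in $q$-ary units. Let $K_t$ be the number of requests, up to scaling, that can be served from some set of exactly $t$ servers. We claim that
\begin{equation}\label{e:Kt}
K_t\le q\,(N+1)\,q^{N\Phi_q(t/N)} .
\end{equation}

Choose one such set for each of these requests. If a set $B$ of $m$ servers contains a chosen set $S$, then secrecy gives
\[
I(\mb w;\mb A_B)\le I(\mb w;\mb A_S)+H(\mb A_{B\setminus S})\le(1+m-t)T .
\]
Every request whose chosen set lies in $B$ can be decoded from $\mb A_B$. These requests therefore span a space of dimension at most $m-t+1$, so there are at most $q^{m-t+1}$ of them. Averaging over all $B$ of size $m$ gives
\[
K_t\binom mt\Big/\binom Nt\le q^{m-t+1},\qquad t\le m\le N .
\]

Put $\theta=1-1/q$. If $t\le\theta N$, take $m=\lfloor t/\theta\rfloor$. Then $t$ is a mode of the binomial law with parameters $(m,\theta)$, so $\binom mt\theta^tq^{t-m}\ge1/(N+1)$. Hence
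\[
K_t\le q(N+1)\binom Nt\theta^t\le q(N+1)\,q^{NH_q(t/N)-t}.
\]
If $t>\theta N$, take $m=N$. Then $K_t\le q^{1+N/q}$, and $1/q=H_q(\theta)-\theta\le\Phi_q(t/N)$. This proves~\eqref{e:Kt}.

\textbf{Part (a):} Choose a user $k$ uniformly, and put $t=|S_k|$. Then $\mathbb E[t]\le\delta N$, and
\[
\log_qK=H(t)+H(k\mid t)\le\log_q(N+1)+\mathbb E[\log_qK_t].
\]
The bound follows from~\eqref{e:Kt}, since $\Phi_q$ is concave and nondecreasing.

\textbf{Part (c):} The spaces $\Lambda(S)$ depend on $\mb C$ only through its column space, so we may take $\mb C$ to be $N\times N$. There are then $q^{N(L+N)}$ encodings and at most $(N+1)^K$ size vectors $(|S_k|)_k$. Fix an encoding and a size vector with mean at most $\delta N$. By~\eqref{e:Kt} and concavity, they serve at most $[q^2(N+1)q^{N\Phi_q(\delta)}]^K$ matrices $\mb F$. The fraction of matrices that can be served is therefore at most
\[
q^{N(L+N)-K\left(L-N\Phi_q(\delta)-O(\log N)\right)},
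\]
which tends to zero.

\end{document}
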